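# A Sharp Complexity Analysis for Symmetric Methods Reducing Quadratic Equations to Linear Equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Each step of the interpolatory Newton method solves a completely known polynomial equation by means of linear equations. We determine how much linear algebra this requires for quadratic equations in $\mathbb R^N$, with $N$ large, and for deterministic methods that treat the coordinates symmetrically. With $k$ stages of linear systems whose unknowns carry $d_1,\dots,d_k$ coordinate indices, the maximal order is exactly $(3^{d_1+\dots+d_k}+3)/2$. A single permutation-equivariant linear system with $O(N^d)$ unknowns, affine in the data, has maximal order $3^{d-1}+1$, against $d+1$ for Carleman's linearization. Among methods whose arrays have a bounded number of indices, Newton's method uses the optimal number of stages, up to a constant factor, throughout the Kantorovich range in the $\ell_1$ norm. The same holds for Newton continuation to the ball of convergence in the $\ell_\infty$ norm.

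**RESUMEN**

Determinamos el orden máximo de los métodos deterministas, simétricos en las coordenadas, que resuelven ecuaciones cuadráticas de dimensión grande mediante sistemas lineales. Si el número de índices está acotado, el método de Newton (en norma $\ell_1$) y la continuación de Newton (en norma $\ell_\infty$) usan un número óptimo de etapas, salvo un factor constante.

**Key words and phrases:** *Interpolatory Newton method, maximal order, combinatory complexity, Kantorovich theorem, Carleman linearization, continuation.*

**Math. Subj. Class.:** *65H10, 65H20, 65Y20, 68Q17.*

## 1 Introduction

Let $\alpha$ be a solution of the equation

$$F(x)=0,\qquad F:\mathbb R^N\to\mathbb R^N. \tag{1.1}$$

The interpolatory iteration $I_n$ replaces $F$ by its Taylor polynomial $w$ of degree $n-1$ and moves to a zero of $w$. Its order is $n$, and its radius of convergence can grow with $n$ [18]. Since that zero must itself be computed, Traub and Woźniakowski [17] introduced the iteration $IN_n$, which applies $\lceil\log_2n\rceil$ Newton steps to $w$. Argyros [1] refined their convergence conditions and complexity estimates. Those conditions are local, as they are for Newton's method.

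It is natural to ask whether a better inner process exists. Can order $n$ be reached with a few linear systems, possibly larger ones? Can the large radius of $I_n$ be obtained cheaply? Both questions arise already for

$$F(x)=Ax-b-Q(x,x)=0, \tag{1.2}$$

where $Q$ is symmetric and bilinear. Here $I_3$ is exact, and all the work lies in the inner process.

Lower bounds based on incomplete information about $F$, such as [3], [10], [19], do not apply, because (1.2) is known completely. Degree arguments as in [12] give little, because one linear solve can multiply the degree by $N$.

We answer the questions for *symmetric methods* (Definition 2.1). These know all the coefficients, invert any number of matrices at each stage, and apply arbitrary functions to the entries. They are deterministic and cannot use the numbering of the coordinates. For sufficiently large $N$ we prove the following.

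- The maximal order is $(3^D+3)/2$, where $D$ is the number of coordinate indices carried by the unknowns, summed over the stages (Theorem 2.3). So the logarithm in $IN_n$ cannot be removed.
- One equivariant linear system of dimension $O(N^d)$, affine in the data, has maximal order $3^{d-1}+1$ (Theorem 2.4). Carleman's linearization [6] has order $d+1$.
- If the arrays have a bounded number of indices, $k$ stages cannot improve on the Kantorovich error bound for $O(k)$ Newton steps, in the $\ell_1$ norm (Theorem 3.1).
- Under the same restriction, in the $\ell_\infty$ norm, reaching the ball of convergence along a regular Newton path takes $\Theta(L)$ stages, where $L$ is the normalized initial residual (Theorem 3.2).

Several tools come from other subjects. Our model resembles the matrix query languages of [4]. Hiding a parity in pairs of interchangeable coordinates is the idea of Cai, Fürer and Immerman [5]. It gives lower bounds on rounds of graph refinement in [2] and [15], and the latter is the closest predecessor of Lemma 3.3. The three-branch argument is due to Parsons [16], and the base 3 is known for the cutwidth of trees [7]. Lower bounds under symmetry appear in [14], and in [8], where pathwidth separates symmetric circuit classes. The relation between Newton iterates and trees is developed in [9]. To our knowledge, the four theorems below are new.

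## 2 Local Complexity Analysis of Equation (1.2)

For $0<\eta\le\frac14$, let $\mathcal K_p(N,\eta)$ be the class of operators (1.2) with

$$A=I,\qquad \|b\|_p\le\eta,\qquad \|Q(x,y)\|_p\le\|x\|_p\|y\|_p. \tag{2.1}$$

These are the normalized Kantorovich hypotheses at $x_0=0$, with Kantorovich parameter $2\eta$.

Let $T$ be an ordered rooted tree in which every node has zero or two children. Put an index $i_v$ on the edge from each node $v$ to its parent, and on a free edge at the root. Assign the factor $b_{i_v}$ to a leaf, and $Q_{i_vi_{v'}i_{v''}}$ to a node with children $v',v''$.

For a connected subgraph $H$ of $T$, let $\operatorname{val}(H)$ be the product of its factors, summed over the indices on its own edges. It depends on the indices of the edges leaving $H$, of which there is at least one. The zero that we approximate is

$$\alpha=\sum_T\operatorname{val}(T). \tag{2.2}$$

A tree with $\ell$ leaves contributes a vector of norm at most $\eta^\ell$, and

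$$\sum_T\eta^{\ell(T)}=t^*:=\tfrac12\bigl(1-\sqrt{1-4\eta}\bigr).$$

Comparing with $\eta=\frac14$ gives

$$\Bigl\|\alpha-\sum_{\ell(T)<n}\operatorname{val}(T)\Bigr\|_p\le\tfrac12(4\eta)^n. \tag{2.3}$$

The *error* of a method on a class is the supremum of the distance between its output and $\alpha$. The method has *order* $n$ if its error is $O(\eta^n)$ as $\eta\to0$.

**Definition 2.1.** An *array of arity $a$* is a real function on $[N]^a$, where $[N]=\{1,\dots,N\}$. Initially $A$, $b$, $Q$ and the Kronecker delta are available. A *symmetric method* is a finite sequence of the following operations, ending with an array of arity one as its output.

**(E)** Form $U(I)=\phi(U_1(I_1),\dots,U_m(I_m))$. Here the $U_j$ are available, each $I_j$ is a fixed list of components of the tuple $I$, and $\phi:\mathbb R^m\to\mathbb R$ is arbitrary.

**(L)** Take available arrays $M_{st}(K,I,J)$, where $1\le s,t\le m$, $K\in[N]^q$ and $I,J\in[N]^d$, with $q\ge0$ and $d\ge1$. For each $K$ they form a matrix $M(K)$ of order $mN^d$. The entries of all the Moore–Penrose inverses $M(K)^\dagger$ become available.

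An operation (L) is a *stage of degree $d$*. Operations (E) are free, and $m$ is unrestricted. The *arity* of the method is the largest arity of its arrays. The method may depend on $N$ and on the class of operators.

**Remark 2.2.** Independent inversions fit into one stage by a block diagonal arrangement. A product $M_m\cdots M_1$ takes one stage, since it is a block of the inverse of the bidiagonal matrix with identities on the diagonal and the $-M_t$ below it. Sums over indices are special products. Determinants and eigenvalues take two stages, being functions of traces of powers. Branching is simulated by running all branches and selecting one with (E).

A Newton step for (1.2) takes two stages of degree one and arity three. The first forms $J=F'(x)$. The second obtains $J^{-1}F(x)$ from a block triangular matrix, using $F(x)=\frac12(A+J)x-b$. The methods of Chebyshev, Halley and Levenberg–Marquardt likewise take a bounded number of stages per step. Methods that use the order of the coordinates, such as Gauss–Seidel sweeps, and randomized methods are not covered.

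**Theorem 2.3.** *Let $d_1,\dots,d_k\ge1$, and set*

$$D=d_1+\dots+d_k,\qquad n=\frac{3^D+3}{2}.$$

*(a) Some symmetric method with stages of degrees $d_1,\dots,d_k$ has error at most $\frac12(4\eta)^n$ on every class $\mathcal K_p(N,\eta)$. Its numbers of blocks are independent of $N$.*

*(b) If $N\ge4n$, every symmetric method with stages of these degrees has error at least $\eta^n$ on $\mathcal K_\infty(N,\eta)$.*

For a single linear equation we can replace the degree by the dimension itself. Let the permutations of $[N]$ act on operators by $F\mapsto\pi F\pi^{-1}$, and on a finite-dimensional real space $V$ by any representation $\rho$. A *symmetric linearization* computes

$$x=C\,M(F)^{-1}f(F). \tag{2.4}$$

Here $M(F)\in\operatorname{End}V$ and $f(F)\in V$ are affine in $(b,Q)$, $M(F)$ is invertible on the class considered, and $C:V\to\mathbb R^N$ is a fixed linear map. We require

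$$M(\pi F\pi^{-1})=\rho(\pi)M(F)\rho(\pi)^{-1},\quad f(\pi F\pi^{-1})=\rho(\pi)f(F),\quad C\rho(\pi)=\pi C.$$

Carleman's system for the unknowns $x,x^{\otimes2},\dots,x^{\otimes d}$ is an example.

**Theorem 2.4.** *Let $d\ge1$ and $n=3^{d-1}+1$.*

*(a) Some symmetric linearization with $\dim V\le n4^nN^d$ has error at most $\frac12(4\eta)^n$ on every class $\mathcal K_p(N,\eta)$.*

*(b) If $N\ge6n$, every symmetric linearization with $\dim V<\binom{\lfloor N/2\rfloor}{d+1}$ has error at least $\eta^n$ on $\mathcal K_\infty(N,\eta)$.*

We need three lemmas. The first gives the upper bounds.

**Lemma 2.5.** *Let $w,d\ge0$, and let $H$ be a tree of maximum degree at most three with fewer than $3^{w+d}$ edges. Its nodes can be partitioned into subtrees $H^1,\dots,H^m$, each with fewer than $3^w$ edges, so that for every $t$ at most $d$ edges join $H^1\cup\dots\cup H^t$ to the rest.*

*Proof.* We use induction on $d$. The claim is trivial if $d=0$ or if $H$ has no edges.

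Let $H$ have $e\ge1$ edges. Choose a centroid $c$, so that each component of $H-c$ has at most $(e+1)/2$ nodes. Draw a path from $c$ into the two largest components (or the only one), always continuing into the larger remaining branch. Delete the edges of this path. The component containing $c$ has at most $e/3$ edges, and every other component has at most $e/4$.

Apply the induction hypothesis to these components, and concatenate their lists in the order of the path. Each cut contains at most $d-1$ edges from one component and at most one edge of the path. ∎

For the lower bounds we use *circuits*. These are finite acyclic networks in which each node $v$ is a source or has two distinct inputs $v',v''$. We call $v$ a *successor* of its inputs. Given signs $\theta_v=\pm1$, define

$$\sigma_v=\theta_v\ \text{ at a source},\qquad \sigma_v=\theta_v\sigma_{v'}\sigma_{v''}\ \text{ otherwise}. \tag{2.5}$$

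Let $\tau_v$ change the sign of $\theta_v$ and of $\theta_u$ for every successor $u$ of $v$.

A family of operators $F_\theta$ is *adapted* to the circuit if there are disjoint sets $C_v\subset[N]$, and permutations $\pi_v$ moving only elements of $C_v$, such that:

- $\pi_vF_\theta\pi_v^{-1}=F_{\tau_v\theta}$;
- the $i$th component of $F_\theta$ depends on $\theta_v$ only if $i\in C_v$.

A tuple $I$ *marks* $v$ if it has a component in $C_v$. It marks a set of nodes if it marks one of them. Run a symmetric method on an adapted family, and expand each entry of each array as

$$U_\theta(I)=\sum_\chi c_\chi\prod_v\theta_v^{\chi(v)}.$$

Here $\chi$ runs over the colorings of the nodes by $\mathbb Z_2$. The *spectrum* of the entry is the set of $\chi$ with $c_\chi\ne0$.

Both (E) and (L) commute with permutations, so $U_{\tau_v\theta}(\pi_vI)=U_\theta(I)$. Hence every $\chi$ in the spectrum of $U(I)$ satisfies

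$$\chi(v)=\sum_{u\text{ successor of }v}\chi(u)\pmod 2\qquad\text{if }I\text{ does not mark }v. \tag{2.6}$$

An array *ignores* a set $B$ of nodes if $U_\theta(I)$ is independent of $(\theta_v)_{v\in B}$ whenever $I$ does not mark $B$. Equivalently, every coloring in the spectrum of such an entry vanishes on $B$. The initial arrays ignore every set, and (E) preserves the property of ignoring $B$.

A *tree in the circuit* is a set of nodes with a root, in which every other node has exactly one successor in the circuit, its parent, and that parent lies in the set. We make it a graph by joining each child to its parent **and to its sibling**. Within such a tree, (2.6) says that an unmarked child has the color of its parent. Therefore

$$\chi\text{ is constant on every connected set of unmarked nodes.} \tag{2.7}$$

In a graph, designate some nonempty connected sets as *blocks of rank 0*. A *block of rank $j+1$* is a connected set containing three disjoint blocks of rank $j$, any two of which are joined within the set by a path avoiding the third.

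A *position* is a coloring $\chi$ together with a set $P$ of marked nodes, satisfying (2.7). Positions $(\chi,P)$ and $(\chi',P')$ are *adjacent* if $\chi=\chi'$ on every block of rank 0 disjoint from $P\cup P'$.

**Lemma 2.6.** *For each block $B$ of rank $j$ there is a $\mathbb Z_2$-valued function $\mu_B$ on the positions with $|P\cap B|\le j$. It takes equal values on adjacent positions, and it equals the color of $B$ when $B$ is unmarked.*

*Proof.* For $j=0$ take the color of $B$.

Let $B$ have rank $j+1$, with subblocks $B_1,B_2,B_3$. If each subblock has at most $j$ marks, let $\mu_B$ be the majority of the $\mu_{B_i}$. Otherwise one subblock, which we call exceptional, contains all the marks of $B$. The other two then have the same color by (2.7), and we let $\mu_B$ be that color.

Take two adjacent positions. If neither has an exceptional subblock, all three $\mu_{B_i}$ are unchanged. If only $B_1$ is ever exceptional, then $\mu_{B_2}=\mu_{B_3}$ is unchanged and equals $\mu_B$ in both positions. If $B_1$ is exceptional in one position and $B_2$ in the other, then $\mu_B=\mu_{B_3}$ in both. The assertion about unmarked $B$ is immediate. ∎

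**Lemma 2.7.** *Consider blocks in a tree of the circuit. Suppose that all arrays available before a stage of degree $d$ ignore the blocks of rank 0. Then all arrays available after that stage, and before the next one, ignore every block of rank at least $d$.*

*Proof.* Let $B$ be such a block. The old arrays ignore $B$ by (2.7), because $B$ contains a block of rank 0.

There are finitely many matrices $M=M_\theta(K)$. So there is one polynomial $g$, independent of $\theta$ and $K$, with $g(\lambda)=1/\lambda$ at all nonzero eigenvalues of all the matrices $M^TM$. Then $M^\dagger=g(M^TM)M^T$. It therefore suffices to treat products $W$ whose factors are $M$ or $M^T$. Their entries also satisfy (2.6).

Fix $K$ and a row with tuple $I$, such that $(K,I)$ does not mark $B$. For a column with tuple $J$, let $P_J$ be the set of nodes of $B$ marked by $J$. Thus $|P_J|\le d$. If $\chi$ is in the spectrum of this entry of $W$, then $(\chi|_B,P_J)$ is a position in the graph induced on $B$. We claim that

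$$\mu_B(\chi|_B,P_J)=0. \tag{2.8}$$

For the empty product, a nonzero entry has $J=I$ and $\chi=0$, so (2.8) holds.

Now append one factor. Each $\chi$ in the spectrum of a new entry is a sum $\chi'+\chi''$. Here $\chi'$ is in the spectrum of an entry of the shorter product, with some column tuple $J'$, and $\chi''$ is in the spectrum of an entry of the last factor, with indices $(K,J',J)$. By hypothesis, $\chi''$ vanishes on every block of rank 0 in $B$ that avoids $P_{J'}\cup P_J$. So the two positions are adjacent, and Lemma 2.6 gives (2.8).

If $J$ does not mark $B$, then (2.8) says that $\chi$ vanishes on $B$. Subsequent operations (E) preserve the conclusion. ∎

*Proof of Theorem 2.3.* (a) Consider the finitely many trees in (2.2) with fewer than $n$ leaves. Each has at most $2n-4<3^D$ edges. We show that after stages of total degree $w$, the array $\operatorname{val}(H)$ can be made available for all their subtrees $H$ with fewer than $3^w$ edges. For $w=0$ these arrays are $b$ and $Q$.

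Let the next stage have degree $d$, and let $H$ have fewer than $3^{w+d}$ edges. Use the indices leaving $H$ as the parameter $K$, and partition $H$ by Lemma 2.5. Let $u_t$ be the product of the factors in $H^1\cup\dots\cup H^t$, summed over the edges inside this union. Besides $K$, it has at most $d$ indices. Moreover,

$$u_0=1,\qquad u_t=M_tu_{t-1},\qquad u_m=\operatorname{val}(H), \tag{2.9}$$

where each entry of $M_t$ is an entry of $\operatorname{val}(H^t)$ times Kronecker deltas.

Pad the tuples with dummy indices, and divide by $N$ for each dummy summation. By Remark 2.2, one stage of degree $d$ gives $M_m\cdots M_1$ for all $H$ at once. The remaining dummy indices are removed by setting them equal to a component of $K$. After the last stage, add the vectors $\operatorname{val}(T)$ and use (2.3).

(b) Let $T_0$ be one node. Form $T_{j+1}$ from three copies of $T_j$, by making the roots of two of them the children of a leaf of the third. Then $T_j$ has $3^j$ nodes and $(3^j+1)/2$ leaves. Because siblings are joined, the three copies are pairwise adjacent. Hence each copy of $T_{w+d}$ in this construction is a block of rank $d$ when the copies of $T_w$ are the blocks of rank 0.

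Take the circuit whose root $o$ has as its inputs the root of $T_D$ and one new leaf. It has $n$ leaves and $2n-1$ nodes. Give each node two coordinates $(v,\pm)$, interchanged by $\pi_v$, and write $y_v=\frac12(x_{v,+}-x_{v,-})$. Define $F_\theta$ by the equations

$$x_{v,\pm}=\pm\theta_v\eta\ \text{ at the leaves},\qquad x_{v,\pm}=\pm\theta_vy_{v'}y_{v''}\ \text{ at the other nodes}, \tag{2.10}$$

with $x_i=0$ for unused coordinates. This family is adapted and lies in $\mathcal K_\infty(N,\eta)$. Its unique zero has $\alpha_{o,\pm}=\pm\eta^n\prod_v\theta_v$.

Applying Lemma 2.7 at each stage shows that the output ignores $T_D$. So changing one sign in $T_D$ leaves the output at $(o,+)$ unchanged, while $\alpha_{o,+}$ changes by $2\eta^n$. The error is at least $\eta^n$ for one of the two operators. ∎

*Proof of Theorem 2.4.* (a) Let $T$ have fewer than $n$ leaves, and hence at most $2\cdot3^{d-1}-2$ edges. Descend from the root to a leaf, always entering the larger branch. Deleting the edges of this path leaves components with fewer than $3^{d-1}$ edges each.

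Order the nodes of each component by Lemma 2.5, with $w=0$ and $d-1$ in place of $d$. Concatenate these lists from the leaf up to the root. At most $d$ edges leave any initial segment, counting the free edge.

The equations (2.9) now form a unit triangular system whose blocks $M_t$ are linear in $(b,Q)$. It has at most $2nN^d$ unknowns and commutes with permutations. Take the direct sum over the at most $4^{n-1}$ trees, let $C$ add their final vectors, and use (2.3).

(b) Use (2.10) on the tree whose root $o$ has two copies $B_1,B_2$ of $T_{d-1}$ below it. This tree has $n$ leaves and $2n-1$ nodes.

Extend the $\pi_v$ to $q=\lfloor N/2\rfloor$ disjoint transpositions. Split $V$ into their joint eigenspaces $V_P$, where $P$ is the set of transpositions acting by $-1$. Permuting the pairs shows that $V_P\ne0$ implies $\dim V\ge\binom q{|P|}$. Since $2n-1\le q-d-1$, the hypothesis on $\dim V$ gives

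$$V_P=0\quad\text{for every set }P\text{ of more than }d\text{ nodes}. \tag{2.11}$$

Write $M(F_\theta)=M_0+\sum_v\theta_vM_v$ and $f(F_\theta)=f_0+\sum_v\theta_vf_v$. Let $\partial v$ consist of $v$ and its children. Equivariance gives

$$M_0V_P\subset V_P,\qquad M_vV_P\subset V_{P\triangle\partial v},\qquad f_0\in V_\emptyset,\qquad f_v\in V_{\partial v}.$$

Also, the functional $u\mapsto(Cu)_{o,+}-(Cu)_{o,-}$ vanishes on $V_P$ unless $P=\{o\}$.

Suppose that the two outputs at $o$ differ for some $\theta$. The inverse of $M(F_\theta)$ is a polynomial in $M(F_\theta)$ with coefficients independent of $\theta$. Expand this polynomial, and choose a term on which the functional is nonzero. Record the parity of the number of occurrences of each $\theta_v$ as the factors of that term are applied.

This gives colorings $\chi_0=0,\chi_1,\dots,\chi_m$, with consecutive ones differing in at most one node. The corresponding vectors lie in $V_{P_t}$, where $P_t$ is the set of nodes whose color differs from that of the parent. The missing parent of $o$ is given color 0. By (2.11), $|P_t|\le d$. Since $P_m=\{o\}$, we have $\chi_m\equiv1$. A node that changes color belongs to $P_{t-1}\triangle P_t$. So consecutive positions are adjacent, with single nodes as the blocks of rank 0.

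Put $\mu=\mu_{B_1}\mu_{B_2}$ if both blocks have at most $d-1$ marks. Otherwise one block contains all the marks, so $o$ and the other block have color 0, and we put $\mu=0$. By Lemma 2.6, $\mu$ is the same at consecutive positions. But it starts at 0 and ends at 1, a contradiction.

Thus the two outputs at $o$ are equal, whereas the true values are $\eta^n$ and $-\eta^n$. ∎

**Remark 2.8.** For $N\ge4n$, a symmetric inner process of order $n$ needs total degree at least $\log_3(2n-3)$. This remains true for polynomials of higher degree, since they include the quadratic ones. The inner process of [1], [17] uses total degree $2\lceil\log_2n\rceil$ on (1.2), so it is optimal there up to a constant factor.

For fixed $\eta<\frac14$, and $N$ large in terms of $\varepsilon$, the least total degree giving error $\varepsilon$ on $\mathcal K_\infty(N,\eta)$ is $\log_3\log(1/\varepsilon)+O(1)$. The constructions in parts (a) show that the orders are attained. We do not claim that they use less arithmetic than Newton's method.

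## 3 Semilocal and Global Complexity Analysis of Equation (1.2)

We now bound the arity by $r\ge3$, so that each array has at most $N^r$ entries. The lower bounds then extend to a number of stages proportional to $N$.

Set $g=\sqrt{1-4\eta}$ and

$$\varepsilon_0=t^*,\qquad \varepsilon_{j+1}=\frac{\varepsilon_j^2}{g+2\varepsilon_j}. \tag{3.1}$$

The Kantorovich theorem [11] states that under (2.1) the Newton iterates from $x_0=0$ are defined and satisfy $\|x_j-\alpha\|_p\le\varepsilon_j$. Thus $2j$ stages give error at most $\varepsilon_j$.

**Theorem 3.1.** *Let $0<\eta\le\frac14$ and $N\ge2^{6r+8}(k+1)$. Every symmetric method of arity $r$ with $k$ stages has error at least*

$$\varepsilon_{12(r+1)^2(k+1)}$$

*on $\mathcal K_1(N,\eta)$.*

For distant starting points, let $\mathcal P(N,L)$ be the class of operators (1.2) with the following properties in the $\ell_\infty$ norm. We have $\|Q\|\le1$ and $\|F(0)\|\le L$, and there is a $C^1$ path with

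$$x(0)=0,\qquad F(x(t))=(1-t)F(0),\qquad \|F'(x(t))^{-1}\|\le1\quad(0\le t\le1). \tag{3.2}$$

The zero sought is $\alpha=x(1)$.

The usual continuation argument applies (compare [13]). A Newton step aimed at a point of the path reduces an error $e\le\frac14$ to at most $e^2/(1-2e)\le\frac18$. Since $\|x'(t)\|\le L$, it follows that $\lceil8L\rceil$ Newton steps give error at most $\frac18$, after which convergence is quadratic.

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. If $N\ge2^{6r+8}(k+1)$ and $L\ge C_0r(k+1)$, every symmetric method of arity $r$ with $k$ stages has error greater than 1 on $\mathcal P(N,L)$.*

Both theorems use a circuit of bounded width through which a method advances only a bounded distance per stage.

Put $a=2^{2r+1}$. Choose a prime $p$ with $a\le p<2a$, and let $m=p^2$. Layer 0 consists of $m$ sources labeled by $\mathbb F_p^2$. Each of the layers $1,\dots,k+1$ consists of $m$ complete binary trees of height $2r$, also labeled by $\mathbb F_p^2$.

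The $2^{2r}$ bottom nodes of a tree need $a$ inputs in all. For the tree labeled $(s_1,s_2)$, use the roots (or sources) of the preceding layer labeled

$$(t,s_1t+s_2),\qquad t=0,\dots,a-1.$$

These inputs are distinct, and two trees of one layer share at most one input.

The nodes lie on levels $0,\dots,\Lambda$, where $\Lambda=(2r+1)(k+1)$. A node on level $j\ge1$ has both inputs on level $j-1$, and different nodes have different pairs of inputs. The number $n_j$ of nodes on level $j$ satisfies

$$m\le n_j\le2^{2r}m<R:=2^{6r+4}. \tag{3.3}$$

There are fewer than $2^{6r+5}(k+1)$ nodes altogether. Fix a root $o$ in the last layer.

**Lemma 3.3.** *Run a symmetric method of arity $r$ with $k$ stages on a family adapted to this circuit. There are two sign vectors with opposite values of $\sigma_o$ for which the outputs agree on $C_o$.*

*Proof.* Within each tree, call a subtree *small* if it consists of a node at height $r$ and all the nodes of the tree below it. We prove that after $t$ stages all arrays ignore the small subtrees in the layers above $t$. This holds for $t=0$.

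Assume it for $t$, and take these small subtrees as the blocks of rank 0. Increasing the height by two increases the rank by one, as is seen from three of the four subtrees rooted at the grandchildren. So each whole tree in a layer above $t$ is a block of rank $\lfloor r/2\rfloor$. Every stage has degree at most $\lfloor r/2\rfloor$. By Lemma 2.7, after stage $t+1$ all arrays ignore the whole trees in the layers above $t$.

Now let $B$ be a small subtree of a tree $T$ in a layer above $t+1$. Suppose that $I$ does not mark $B$, but some $\chi$ in the spectrum of an entry $U(I)$ is nonzero on $B$. By (2.7), $\chi\equiv1$ on $B$.

The bottom nodes of $B$ have $2^{r+1}$ distinct inputs $u$, each the root of a tree in a layer above $t$. We assign a marked tree to each $u$.

- If the tree of $u$ is marked, choose it.
- Otherwise $u$ is unmarked and $\chi(u)=0$. Its successor in $B$ has color 1, so by (2.6) another successor has color 1. That successor lies in a tree $T'\ne T$ of the same layer as $T$. Since $U$ ignores $T'$, the tuple $I$ marks $T'$. Choose $T'$.

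The chosen trees are distinct, because $T$ shares at most one input with any other tree. Thus $I$ marks at least $2^{r+1}>r$ trees, which is impossible. This completes the induction.

The output therefore ignores the small subtrees below $o$ in the last layer. Changing one sign in such a subtree reverses $\sigma_o$ and leaves the output on $C_o$ unchanged. ∎

*Proof of Theorem 3.1.* Give each node two coordinates $(v,\pm)$, which have the level of $v$. Give all other coordinates level $-1$, and call one of them $i_0$. Define $Q(e_i,e_j)=e_{i*j}$, where $*$ is the following commutative operation.

- If $v',v''$ are the inputs of $v$, then $(v',s')*(v'',s'')=(v,\theta_vs's'')$.
- If $i$ and $j$ have different levels, then $i*j$ is the one of higher level.
- In all other cases, $i*j=i_0$.

Let $b$ equal $\eta/m$ at $(v,\theta_v)$ for each source $v$, and zero elsewhere. The family is adapted and lies in $\mathcal K_1(N,\eta)$.

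By (2.2), $\alpha$ is nonnegative, has total mass $t^*$, and vanishes at each $(v,-\sigma_v)$. Put $y_v=\alpha_{v,\sigma_v}$. Let $w_j$ be the mass on level $j$, and let $W_j=\sum_{i\ge j}w_i$.

For a node $v$ on level $j$, the second rule contributes $2y_v(t^*-W_j)$ to its equation. Since $1-2t^*=g$, we get

$$y_v(g+2W_j)=\begin{cases}\eta/m,&j=0,\\ 2y_{v'}y_{v''},&j\ge1.\end{cases}$$

By induction, $y_v$ is a positive number $y_j$ depending only on the level. Also $y_0\ge\eta/m$, because $g+2W_0\le1$.

The equations give $w_{j+1}y_{j+1}\le y_j^2$. With (3.3) and $m\ge a^2$, this yields

$$w_{j+1}^2\le\frac{n_{j+1}}{n_j^2}\,w_j^2\le\tfrac14w_j^2.$$

Hence $W_j\le2w_j\le2Ry_j$, and

$$y_j(g+4Ry_j)\ge2y_{j-1}^2\qquad(1\le j\le\Lambda). \tag{3.4}$$

Let $c=6r+6$, so that $2^{c-1}=2R$. We claim that $y_j\ge\varepsilon_{c(j+1)}$. For $j=0$ this follows from $\varepsilon_0\le2\eta$ and $\varepsilon_{i+1}\le\varepsilon_i/2$.

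If $y_{j-1}\ge\varepsilon_i$, put $z=\varepsilon_{i+c}$. Then $z\le\varepsilon_{i+1}/(2R)$, so

$$z(g+4Rz)\le\varepsilon_{i+1}(g+2\varepsilon_i)=\varepsilon_i^2\le2y_{j-1}^2.$$

By (3.4), $y_j\ge z$, which proves the claim.

The two zeros supplied by Lemma 3.3 differ on $C_o$ by $2y_\Lambda$ in the $\ell_1$ norm. The error is therefore at least $y_\Lambda$. Finally, $c(\Lambda+1)\le12(r+1)^2(k+1)$. ∎

*Proof of Theorem 3.2.* We construct a system in which the levels are switched on one after another. Put $c_0=0$, $c_j=j+2$ for $j\ge1$, and $u^*=\Lambda+7$. Introduce unknowns $u,\rho_j,\nu_j$ for $0\le j\le\Lambda$, with the equations

$$u=u^*,\qquad \rho_j^2=1+(u-c_j)^2,\qquad \rho_j\nu_j=u-c_j. \tag{3.5}$$

Write $\lambda_j=(1+\nu_j)/2$. At a source impose $y_v=\theta_v\nu_0$. At a node of level $j\ge1$ impose

$$p_v=\theta_vy_{v'}y_{v''},\quad z_v=\lambda_jp_v,\quad q_v=z_v^2,\quad y_v=\tfrac12z_v(3-q_v). \tag{3.6}$$

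Represent each of $p_v,z_v,y_v$ by a pair of coordinates, as in (2.10). Thus $y=\Phi$ stands for $x_\pm=\pm\Phi$, and elsewhere $y$ means $\frac12(x_+-x_-)$. Let $C_v$ consist of the pairs belonging to $v$, and let $\pi_v$ interchange the two members of each. Set unused coordinates to zero.

Subtracting right sides from left sides gives an adapted family of quadratic operators $G_\theta$. Their bilinear parts have norm at most 2. The hypothesis on $N$ provides enough coordinates.

Let $\xi(t)$ be the point with $u=tu^*$ and all $\rho_j>0$ that satisfies every equation except the first. Then $G_\theta(\xi(t))=(1-t)G_\theta(\xi(0))$. At $t=0$ we have $\nu_0=0$, so all the node variables vanish. Thus $\xi(0)$ is independent of $\theta$ and fixed by every $\pi_v$.

Along the path, $y_v=\sigma_va_j$ on level $j$, where

$$a_0=\nu_0,\qquad \zeta_j=\lambda_ja_{j-1}^2,\qquad a_j=\tfrac12(3\zeta_j-\zeta_j^3).$$

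All these numbers lie in $[0,1]$. Put $\kappa_j=3\lambda_j(1-\zeta_j^2)$ for $j\ge1$. There are three cases.

- If $u-c_j\le-1$, then $\lambda_j<\frac16$, so $\kappa_j\le\frac12$.
- If $u-c_j\ge5$, then $u\ge8$. So $a_0\ge0.99$, and $\lambda_i\ge0.99$ for $1\le i\le j$. By induction $\zeta_i\ge0.97$ and $a_i\ge0.99$ for these $i$. Again $\kappa_j\le\frac12$.
- At most six levels remain, and on them $\kappa_j\le3$.

Therefore a product of $s$ consecutive $\kappa_j$ is at most $6^6\,2^{-s}$.

The matrix $G_\theta'(\xi(t))$ is triangular with nonzero diagonal. Consider the solution $\delta$ of $G_\theta'(\xi(t))\delta=f$, where $\|f\|_\infty\le1$. Since $\rho_j\ge\max\{1,|u-c_j|\}$, linearizing (3.5) gives

$$|\delta u|\le1,\qquad |\delta\rho_j|\le\tfrac32,\qquad |\delta\nu_j|\le\tfrac72.$$

Let $E_j$ be the largest $|\delta y_v|$ on level $j$. Linearizing the node equations gives

$$E_0\le C_1,\qquad E_j\le\kappa_jE_{j-1}+C_1,$$

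with an absolute constant $C_1$. By the product estimate, the $E_j$ are bounded by an absolute constant, and then so are $\delta p_v$, $\delta z_v$ and $\delta q_v$. The half-sum of each pair of components of $\delta$ is at most 1 in modulus. Hence $\|G_\theta'(\xi(t))^{-1}\|\le\beta$ for an absolute constant $\beta\ge1$.

Now set

$$F_\theta(x)=2\beta^2\,G_\theta\Bigl(\xi(0)+\frac{x}{2\beta}\Bigr).$$

This family is adapted. It lies in $\mathcal P(N,L)$ as soon as $L\ge2\beta^2(\Lambda+7)$, which holds for a suitable $C_0$.

At $t=1$ we have $u-c_\Lambda=5$, so $a_\Lambda\ge0.99$. One coordinate of $\alpha$ in $C_o$ equals $2\beta\sigma_oa_\Lambda$. By Lemma 3.3, the error is at least $2\beta a_\Lambda>1$. ∎

**Remark 3.4.** The factor $12(r+1)^2$ in Theorem 3.1 is independent of $\eta$. At $\eta=\frac14$ we have $\varepsilon_j=2^{-j-1}$. So the merely linear convergence of Newton's method on the Kantorovich boundary is shared, in the worst case over large dimensions, by all symmetric methods of bounded arity.

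Theorem 3.2 concerns operators on which the interpolating polynomial of $I_3$ is exact. It shows that, for these methods, the large radius of the direct iteration costs as many stages as continuation does, up to a constant factor. All the lower bounds use symmetry, and none is asserted for unrestricted algorithms.

**Example 3.5.** The orders of a single linear system with $O(N^d)$ unknowns compare as follows.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Carleman | 2 | 3 | 4 | 5 | 6 | 7 |
| Theorem 2.4 | 2 | 4 | 10 | 28 | 82 | 244 |

Take $\eta=\frac1{16}$ and the $\ell_\infty$ norm. Theorem 2.4(a) with $d=5$ gives error at most $2^{-165}$. For $N\ge168$, part (b) with $d=4$ shows that a symmetric linearization with fewer than $\binom{\lfloor N/2\rfloor}{5}$ unknowns has error at least $2^{-112}$. So the least dimension of a symmetric linearization with error at most $2^{-128}$ is $\Theta(N^5)$.
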